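\documentclass{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\X{\mathcal{X}}
\def\T{\mathcal{T}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\treg{\tau_{\mathrm{reg}}}
\def\bPsi{\overline{\Psi}}

\title{Parallel Tree Search and $\X$-Armed Bandits:\\ The Optimal Speed-up for Every Tree and Every Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed $\X$-armed bandit problem, $m$ players search a covering tree for the maximum of a noisy function, and they may exchange their observations only $R$ times. The serial cost of this search is governed by the \emph{profile} of the function, which lists the number of near-optimal cells at each depth. We determine the optimal parallel time for every covering tree, every profile, every noise level, and all $m$ and $R$. The bounds match up to a factor polynomial in the depth and in the logarithms of $m$ and of the tree size. When the branching depends only on the depth, one simple algorithm, a random beam search, is optimal for all profiles simultaneously. Without noise, our formula gives the tradeoff between synchronization and speed-up for parallel backtrack search. With noise, it shows that a near-linear speed-up on all profiles at accuracy $\eps$ takes $\Theta(\log\log\frac1\eps+\log m/\log\log\frac1\eps)$ rounds, for $m$ between a power of $\log\frac1\eps$ and a power of $\frac1\eps$. In contrast to unstructured bandits, no fixed number of rounds guarantees a speed-up polynomial in $m$.
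\end{abstract}

\section{Introduction}

We study the maximization of an unknown function $f:\X\to\mathbb{R}$ from noisy evaluations. Standard methods arrange $\X$ in a covering tree and refine only the cells that look nearly optimal. Their cost is controlled by the numbers $N_1,N_2,\dots$ of such cells at the successive depths. We call this sequence the \emph{profile} of $f$. The usual assumption of a near-optimality dimension bounds it by a geometric sequence.

\citet{chen} asked how much $m$ players can accelerate this search when communication is expensive. Their players traverse the tree in level-order and communicate after every level. To communicate less often, a player must descend several levels alone, without knowing which cells will turn out to contain the remaining work. The same difficulty arises in parallel backtrack search and branch-and-bound. Its price should depend on both the shape of the tree and the profile.

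We determine this price in general. The answer is simplest for exact evaluations on a tree of depth $H$ whose branching depends only on the depth. Let $K(u,v)$ be the largest number of cells of depth $v$ that the profile can force one to examine below a single cell of depth $u$. Then the optimal time with $R$ rounds is essentially
\begin{equation}\label{eq:intro}
\min_{I_1,\dots,I_R}\ \max_{r}\ \max_{v_1<\dots<v_k\ \text{in}\ I_r}
\left(\frac{K(0,v_1)\,K(v_1,v_2)\cdots K(v_{k-1},v_k)}{m}\right)^{1/k},
\end{equation}
where the minimum is over partitions of the depths into $R$ intervals. The reason is as follows. A player with $n$ evaluations gets past one of $k$ nested searches with probability about $n/K$, and some player has to get past all of them.

Our contributions are the following.
\begin{itemize}
\item We extend \eqref{eq:intro} to noisy evaluations and to arbitrary, possibly very unbalanced, covering trees, and prove matching upper and lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound allows adaptive players, shared randomness and unlimited messages.
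\item When the branching depends only on the depth, we attain the bound with no knowledge of the profile (Theorem~\ref{thm:beam}). Each player runs level-order search and keeps a uniformly random subset of its candidates.
\item We evaluate the formula for backtrack search with given depth and width (Corollary~\ref{cor:bt}). We also find how many rounds make an $\X$-armed bandit scale on \emph{every} profile (Corollary~\ref{cor:noisy}).
\end{itemize}
Throughout, optimality is up to a fixed power of $H+\log(m|\T|)$, where $|\T|$ is the size of the covering tree. For the usual covering trees this factor is polylogarithmic in $m/\eps$.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:problem} defines the problem and the complexity formula. The algorithm is given in Section~\ref{sec:alg} and the two bounds in Section~\ref{sec:analysis}. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:concl} concludes.

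\section{Related Work}\label{sec:related}

Serial algorithms for $\X$-armed bandits include Zooming \cite{ksu}, HOO \cite{hoo} and StoSOO \cite{stosoo}. The distributed problem was posed by \citet{chen}, whose algorithm uses $O(\log(mn))$ rounds for $n$ evaluations per player. We reuse their level-order elimination. \citet{fed} treat cumulative regret with heterogeneous players and logarithmically many rounds. In the batched model, where nobody adapts within a round, $O(\log\log n)$ batches give the minimax regret for a given zooming dimension \cite{blin,feng}, and \citet{blin} prove a matching bound on the number of batches. These guarantees are stated for geometric profiles, and batched lower bounds do not apply to players who adapt between rounds.

For finitely many unstructured arms, \citet{hillel} showed that one communication gives a speed-up of about $\sqrt m$ on every instance, and that this is tight. Their players work on random subsets of the arms, an idea that we apply at every level of the tree. \citet{tzz} obtained a speed-up of about $m^{R/(R+1)}$ with $R$ communications, and proved that a near-linear speed-up needs $\Omega(\log m/\log\log m)$ of them. Like them, we compare the probabilities of rare events multiplicatively (Lemma~\ref{lem:change}).

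For backtrack search and branch-and-bound, \citet{kz} obtain a linear speed-up with processors that communicate throughout the run; see also \cite{ppsv}. Decompositions that need little communication are used in practice \cite{eps}. We know of no earlier tight tradeoff between these two extremes.

Random beams are related to Knuth's estimator of tree size \cite{knuth} and to ``go with the winners'' \cite{av}. Our analysis of the beam adapts the coalescence expansion for particle filters \cite{cdg} and its use for conditional particle filters \cite{alv}. Our hard instances are branching processes with a planted path, in the spirit of the size-biased trees of \citet{lpp}. The proofs below do not rely on results from these papers.

\section{Problem and Assumptions}\label{sec:problem}

There are $m$ players and $R$ rounds. During a round each player evaluates points of its choice, adaptively. An evaluation at $x$ returns $f(x)$ plus independent, centered, $\sigma$-sub-Gaussian noise, where $\sigma\ge0$ is known. Each round ends with a communication in which the players may share everything. After the last communication they output a point $\hat x$, whose \emph{loss} is $f^*-f(\hat x)$ with $f^*=\sup f$. The \emph{time} $n$ is the number of evaluations allowed to each player.

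\subsection{The Covering Tree}

The covering tree $\T$ is a known finite tree with root $o$ and with all leaves at depth $H\ge1$. Each node $y$ is a cell of $\X$ with a representative point $x_y\in y$. The root is $\X$, and the children of a cell partition it. Degrees are arbitrary, except that every node of depth $H-1$ has at least two children. We write $|y|$ for the depth of $y$, $y^-$ for its parent and $y_h$ for its ancestor at depth $h$. The tree is \emph{regular} if all nodes of depth $h-1$ have the same number $b_h$ of children. We put
\[\Lambda=H+\log_2(m|\T|).\]

\subsection{Assumptions}

We are given resolutions $\eps_1,\dots,\eps_H>0$ with $\eps_{h+1}\le\eps_h/3$. A node $y$ of depth $h\ge1$ is \emph{near-optimal} if $f(x_y)>f^*-3\eps_h$. A \emph{profile} is any sequence of positive integers $N_0=1,N_1,\dots,N_H$.

\begin{assumption}[Local smoothness]\label{as:smooth}
There is a leaf $z$ such that $f(x_{z_h})\ge f^*-\eps_h$ for $1\le h\le H$.
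\end{assumption}
\begin{assumption}[Profile]\label{as:profile}
For $1\le h\le H$, at most $N_h$ nodes of depth $h$ are near-optimal.
\end{assumption}

After a bounded number of consecutive levels are merged, the assumptions of \cite{chen} imply these, with $N_h=O(\eps_h^{-d})$ for near-optimality dimension $d$.

\begin{definition}
The optimal time $n^*(m,R)$ is the least positive integer $n$ for which some algorithm has loss below $3\eps_H$ with probability at least $9/10$, for every $f$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:profile} and every $\sigma$-sub-Gaussian noise. The \emph{speed-up} is $n^*(1,1)/n^*(m,R)$.
\end{definition}

We assume $1\le R\le H$, since $H$ rounds will turn out to give a near-linear speed-up.

\subsection{The Complexity Formula}

Estimating a value to accuracy $\eps_h$ takes about
\[w_h=\max\{1,\sigma^2/\eps_h^2\}\]
evaluations. For a real time parameter $\tau\ge1$, put $s_h=\min\{1,w_h/\tau\}$.

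A nonempty set $A$ of leaves is \emph{admissible} if it contains all siblings of its elements. Given $A$, let $\mu(y)$ be the fraction of $A$ that lies in $y$, and disregard the nodes with $\mu(y)=0$. For a node $y$ and a proper ancestor $y'$, define
\[
\lambda(y)=\min_{0\le h<|y|}N_h\,\mu(y_h),\qquad
K(y',y)=\frac{\min\{\lambda(y),\mu(y')\}}{\mu(y)} .
\]
Informally, $K(y',y)$ is the number of look-alikes among which $y$ can be hidden from a player who knows $y'$. The function $\lambda$ is nonincreasing along paths, and $\mu(y^-)\le\lambda(y)\le1$. Hence
\begin{equation}\label{eq:K}
1\le K(y',y)\le\frac{\mu(y')}{\mu(y)},\qquad K(y^-,y)=\frac{\mu(y^-)}{\mu(y)} .
\end{equation}
Also, $K(y',y)$ does not decrease when $y'$ moves towards the root.

\begin{definition}\label{def:tau}
A \emph{chain} is a sequence of depths $1\le v_1<\dots<v_k\le H$. With $v_0=0$, its \emph{weight} at a leaf $z\in A$ is
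\[
\max\Big\{1,\frac{w_{v_k}}{\tau}\Big\}\prod_{i=1}^kK(z_{v_{i-1}},z_{v_i})\,s_{v_i}.
\]
The leaf $z$ is \emph{easy} if $\{1,\dots,H\}$ can be partitioned into at most $R$ intervals so that every chain contained in one interval has weight at most $m$. Otherwise it is \emph{hard}. We let $\tau^*(m,R)$ be the least $\tau\ge1$ such that, in every admissible set, at least half of the leaves are easy.
\end{definition}

Weights are continuous and nonincreasing in $\tau$ and tend to zero, so $\tau^*$ is well defined.

In a regular tree, let $\treg(m,R)\le\tau^*(m,R)$ be the value obtained by using only the set $A$ of all leaves. All leaves then behave alike. With $b(u,v)=b_{u+1}\cdots b_v$, we have
\[
K(z_u,z_v)=K(u,v):=\min\Big\{b(u,v),\ \min_{0\le h<v}N_h\,b(h,v)\Big\}.
\]
For $\sigma=0$, $\treg$ is the larger of $1$ and \eqref{eq:intro}.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} maintains a public table of estimates. In each round, every player makes several independent \emph{passes} down the tree. A pass works inside a set $Z$ of nodes, called its \emph{zone}, and visits a random part of it.

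A depth $h$ is \emph{shallow} if $w_h\le\tau$ and \emph{deep} otherwise. At a shallow depth one visit gives an estimate. At a deep depth several visits must be pooled. The estimates \emph{known} to a pass are those in the table and those from its own shallow visits. We use three terms.
\begin{itemize}
\item A node of depth $h$ \emph{survives} if it has a known estimate within $7\eps_h/5$ of the largest known estimate at depth $h$.
\item A node is \emph{exempt} if it is deep and lies in $Z$.
\item A node of $Z$ is \emph{eligible} if each of its proper ancestors other than the root survives or is exempt.
\end{itemize}

\begin{algorithm}[tb]
\caption{Level-order search with random thinning.}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $m$, $R$, $\tau\ge1$, an integer $L$, and a thinning rule.
\STATE {\bfseries Initialization:} the table is empty.
\FOR{$r=1$ to $R$}
\FOR{each player in parallel, each zone of round $r$, and each of $L$ passes}
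\FOR{$v=1$ to $H$}
\STATE choose eligible nodes of depth $v$ by the thinning rule
\STATE visit each chosen $y$: record the mean of $\lceil L\tau s_v\rceil$ evaluations of $x_y$
\ENDFOR
\ENDFOR
\STATE communicate all recorded means
\STATE for each $y$ visited at least $\lceil w_{|y|}/\tau\rceil$ times in this round, set its table entry to the average of its first $\lceil w_{|y|}/\tau\rceil$ means, in a fixed order of the passes
\STATE under the planned rule, keep only the $N_h$ largest entries at each depth $h$
\ENDFOR
\STATE {\bfseries Output:} $x_y$ for the leaf $y$ with the largest entry (any point if there is none)
\end{algorithmic}
\end{algorithm}

\paragraph{The beam rule.}
This rule is for regular trees and does not use the profile. Every round has the $H$ zones $\{y:|y|\ge u_0\}$, $1\le u_0\le H$. The \emph{candidates} at depth $u_0$ are the eligible nodes. At a depth $v>u_0$ they are the eligible children of the nodes that the pass visited at depth $v-1$. The pass visits a uniformly random set of $\lceil H/s_v\rceil$ candidates, or all of them if there are fewer.

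\paragraph{The planned rule.}
In an unbalanced tree, branches need different sampling rates and advance at different speeds. Fix an admissible set $A$. Along the path to each $z\in A$ we define depths $1=t_0\le t_1\le\dots\le t_R$ as follows. Given $t_{r-1}$, put $\Psi_r(o)=1$, and for $y$ on the path with $|y|\ge t_{r-1}$ put
\begin{equation}\label{eq:Psi}
\Psi_r(y)=s_{|y|}\max_{y'}\Psi_r(y')K(y',y).
\end{equation}
Here $y'$ ranges over the root and the proper ancestors of $y$ of depth at least $t_{r-1}$. Let $\pi_r(y)$ be the maximizer of least depth. Let $t_r$ be the least $t\ge t_{r-1}$ with
\[\Psi_r(z_t)\max\{1,w_t/\tau\}>m,\]
or $H+1$ if there is none. Whether $t_r=t$ depends only on $z_t$, so the sets
\[Z_r=\{y:\ \mu(y)>0,\ t_{r-1}\le|y|<t_r\}\]
are well defined. Let $\bPsi_r(y)$ be the maximum of $1$ and of the values of $\Psi_r$ at the nodes of $Z_r$ on the path from $o$ to $y$, including $y$.

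A pass in the zone $Z_r$ tosses an independent coin for each $y\in Z_r$, with heads probability $\bPsi_r(y^-)/\bPsi_r(y)$. It \emph{selects} $y$ if the coins of $y$ and of all its ancestors in $Z_r$ are heads. At depth $v$ it visits the selected eligible nodes, up to a maximum of $\lceil6H^3/s_v\rceil$.

It remains to choose $A$. Let $A_1$ be the set of all leaves, and let $A_{i+1}$ be the set of hard leaves of $A_i$, as long as it is nonempty. Siblings have equal weights, so these sets are admissible. If $\tau\ge\tau^*(m,R)$, their sizes at least halve at each step. There are then at most $\log_2|\T|$ of them, and every leaf is easy in one of them. Round $r$ uses the zone $Z_r$ of each $A_i$.

\section{Analysis}\label{sec:analysis}

We first bound the time of Algorithm~\ref{alg} and then show that no algorithm does substantially better. All proofs are in the appendix. The letter $C$ denotes absolute constants.

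\subsection{Upper Bound of the Time}

The first lemma connects the zones with Definition~\ref{def:tau}.

\begin{lemma}\label{lem:zones}
A leaf is easy if and only if $t_R=H+1$ on its path. For every $y\in Z_r$ and every proper ancestor $y'$ of $y$,
\begin{equation}\label{eq:zones}
\bPsi_r(y)\max\{1,w_{|y|}/\tau\}\le m,\qquad
\frac{\bPsi_r(y')}{\bPsi_r(y)}\le\frac1{K(y',y)\,s_{|y|}} .
\end{equation}
\end{lemma}

Let $z$ be the leaf of Assumption~\ref{as:smooth}. An estimate of $f(x_y)$ is \emph{accurate} if its error is at most $\eps_{|y|}/5$.

\begin{lemma}\label{lem:prune}
Suppose that all estimates at depth $h$ are accurate and that $z_h$ has one. Then $z_h$ survives, and every surviving node is near-optimal. Moreover, $z_h$ is not removed when the table is trimmed.
\end{lemma}

The central step is that a single pass has a fair chance of following the path to $z$. Take for $A$ a set $A_i$ in which $z$ is easy (planned rule), or the set of all leaves (beam rule). A pass of round $r$ is \emph{relevant} if it uses the zone $Z_r$ of this set, or the zone with $u_0=t_{r-1}$, respectively. We imagine that the rewards of every possible visit of every pass are drawn in advance.

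\begin{lemma}\label{lem:visit}
Fix the history before round $r$ and the rewards of all possible shallow visits. Suppose that the resulting estimates are accurate and that the table contains $z_h$ for $1\le h<t_{r-1}$. Then, for $t_{r-1}\le t<t_r$, each relevant pass visits $z_t$ with probability at least $1/(3\bPsi_r(z_t))$.
\end{lemma}

By \eqref{eq:zones}, the $m$ players together then visit $z_t$ often enough to enter it in the table. We take $L=\lceil C\Lambda\rceil$ with $C$ large.

\begin{theorem}\label{thm:upper}
For every covering tree, every profile and all $\sigma$, $m$ and $R$, the planned rule with $\tau=\tau^*(m,R)$ gives
\[n^*(m,R)\le C\Lambda^8\,\tau^*(m,R).\]
\end{theorem}

\begin{theorem}\label{thm:beam}
On a regular tree, the beam rule runs in time $C\Lambda^6\tau$. It has loss below $3\eps_H$ with probability at least $9/10$ on every $f$ that satisfies Assumption~\ref{as:smooth} and whose own profile has $\treg(m,R)\le\tau$. In particular, $n^*(m,R)\le C\Lambda^6\treg(m,R)$.
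\end{theorem}

In Theorem~\ref{thm:beam}, $\tau$ is simply read off from the available time.

\subsection{Lower Bound of the Time}

We use Gaussian noise and allow each player $n$ evaluations \emph{in every round}. This also covers adaptively chosen communication times: the players can work on and later discard what they did after the communication was due. Put
\begin{gather*}
\delta=\frac1{200mH},\qquad \beta=C\Lambda,\qquad g_h=\Big\lceil\frac{w_h}{18\beta}\Big\rceil,\qquad D=400H^3,\\
D'=H\big(2DH+2(H+1)(\log_2|\T|+3)\big),\qquad \Gamma=16000\,\beta HD',
\end{gather*}
with a large constant in $\beta$. Note that $\Gamma=O(\Lambda^7)$.

Suppose that $\tau:=\Gamma n<\tau^*(m,R)$. Fix an admissible set $A$ in which more than half of the leaves are hard. From now on $z$ is uniform in $A$. We will plant the maximum at $z$ and surround its path by decoys.

\paragraph{Stages.}
If $z$ is hard, then $t_R\le H$. Its \emph{$r$-stages} are the nodes $z_{t_r},\pi_r(z_{t_r}),\pi_r(\pi_r(z_{t_r})),\dots$, stopping before the root. Their depths form a chain of weight above $m$. Let $V(z)$ be the set of the depths of its $r$-stages for $r=1,\dots,R$. If $z$ is easy, let $V(z)=\emptyset$.

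\paragraph{Labels.}
The density of decoys must anticipate the next stage, which the current node does not determine. We therefore record it in a label. For $0\le h\le H$, let $v$ be the least element of $V(z)$ greater than $h$. Define $\theta_h(z)$ by rounding $\lambda(z_v)$ down to a power of two and dividing by $D$. If there is no such $v$, put $\theta_h(z)=0$. The \emph{label} of $z$ at depth $h$ is
\[a_h(z)=\big(z_h,\ V(z)\cap[1,h],\ \theta_h(z)\big),\]
and we say that it sits at the node $z_h$. It determines $a_{h-1}(z)$, because $\theta_{h-1}(z)$ is a function of $z_h$ if $h\in V(z)$, and equals $\theta_h(z)$ otherwise. Thus the labels form a forest.

For a label $a$ of depth $h$, let $\theta(a)$ be its last entry, let $\nu(a)=\Pr(a_h(z)=a)$, and put $\zeta(a)=\max\{\nu(a),\theta(a)\}$. All three are nonincreasing along paths. We call $a$ \emph{small} if $\nu(a)\le\theta(a)$.

\paragraph{The random function.}
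Open each small label $a$ of positive depth independently with probability $\zeta(a)/\zeta(a^-)$, where $a^-$ is its parent. Leave all other labels closed. To \emph{plant} a label is to open it and all its ancestors in addition. A label is \emph{alive} if it and all its ancestors are open. A node is alive if an alive label sits at it, and is dead otherwise. Put
\[
f(x)=\begin{cases}-3\eps_h&\text{if the first dead node containing $x$ has depth $h$,}\\0&\text{if no dead node contains $x$.}\end{cases}
\]
We write $\E_a$ for the expectation over the function and the run of the algorithm when $a$ is planted. In the \emph{true instance}, $a_H(z)$ is planted.

\begin{lemma}\label{lem:valid}
\begin{enumerate}
\item[(i)] If $v\in V(z)$, then $V(z)\cap[1,v]$ and $a_{v-1}(z)$ are determined by $z_v$.
\item[(ii)] At most $(H+1)(\log_2|\T|+3)$ labels sit at any node.
\item[(iii)] The true instance satisfies Assumption~\ref{as:smooth}, and every point outside $z$ has loss at least $3\eps_H$. It satisfies Assumption~\ref{as:profile} with probability at least $0.99$.
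\end{enumerate}
\end{lemma}

A few rewards from a cell cannot change the probability of an event by much, even if the event is rare.

\begin{lemma}\label{lem:change}
Let $f$ and $f'$ agree outside a cell of depth $v$ and differ by at most $3\eps_v$ inside it. Let $Y\in[0,1]$ be the output of a sequential experiment of bounded length that observes at most $2(g_v-1)$ rewards from this cell. Then $\E_{f'}Y\le1.1\,\E_fY+\delta$.
\end{lemma}

Fix a round $r$ and a player. Call a node an $r$-stage if it is an $r$-stage of some hard leaf. For such a node $y$, let $a(y)$ be the label of depth $|y|-1$ given by Lemma~\ref{lem:valid}(i). A label is \emph{beyond $y$} if it descends from $a(y)$ and sits at $y$ or at a descendant of $y$.

Let $M(y)$ be the number of evaluations that the player makes in $y$ during round $r$. We reset $M(y)$ to zero if $y_{t_{r-1}}$ received at least $g_{t_{r-1}}$ evaluations in total before round $r$. Put
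\[p(y)=\E_{a(y)}M(y).\]
By convention $M(o)=n$, and every label is beyond the root. The next lemma shows that the player's effort is diluted by the factor $K$ from one stage to the next.

\begin{lemma}\label{lem:stage}
Let $y'$ be the root or an $r$-stage. With the sum taken over $r$-stages $y$,
\[
\sum_{y:\ \pi_r(y)=y'}\mu(y)K(y',y)\,p(y)\le D'\mu(y')\max_{a\ \mathrm{beyond}\ y'}\E_aM(y').
\]
\end{lemma}

Along a chain of weight above $m$, this dilution defeats all players together.

\begin{lemma}\label{lem:round}
In the true instance, the probability that $z$ is hard and that $z_{t_R}$ receives at least $g_{t_R}$ evaluations in total is at most $0.01$.
\end{lemma}

\begin{theorem}\label{thm:lower}
For every covering tree, every profile and all $\sigma$, $m$ and $R$,
\[n^*(m,R)\ge\frac{\tau^*(m,R)}{C\Lambda^7}.\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} characterize the optimal time. Since $\treg\le\tau^*$, the beam rule is optimal on regular trees for all profiles at once, even against algorithms that know the profile.

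If $m=1$ or $R=H$, only chains of length one matter in Definition~\ref{def:tau}. Hence $\tau^*(m,H)=\max\{1,\tau^*(1,1)/m\}$. One round per level therefore gives a near-linear speed-up on any tree, until the time per player becomes trivial. Further rounds cannot help much, because one player can simulate $m$ players.

\section{Examples}\label{sec:examples}

\subsection{Backtrack Search}

In backtrack search, a hidden subtree of $\T$ contains the root, a leaf of $\T$, and at most $N_h$ nodes of depth $h$. A query tells whether a node belongs to it, and the task is to find such a leaf. This is also branch-and-bound with a known optimal value.

Our theorems hold for this problem with $w_h=1$. In the upper bounds, read both ``survives'' and ``near-optimal'' as membership in the subtree. The algorithm then queries only children of nodes known to be members. In the lower bound, the subtree consists of the alive nodes, and the membership of $y$ can be read from $f(x_y)$.

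\begin{corollary}\label{cor:bt}
Let $\T$ be binary, $\sigma=0$, and $N_h=W/2$ for all $h\ge1$, where $W=2^q$ and $1\le q\le H$. Write $\lfloor(H-q)/R\rfloor=(k-1)q+j$ with integers $k\ge1$ and $0\le j<q$. Then
\[
\treg(m,R)=\max\Big\{1,\ \frac{W}{m^{1/k}},\ \Big(\frac{W^k2^j}{m}\Big)^{1/(k+1)}\Big\}.
\]
\end{corollary}

For $2\le m\le W$, this equals $W/m$ exactly when $\lfloor(H-q)/R\rfloor\le\log_2(W/m)$. A linear speed-up thus calls for one synchronization about every $\log_2(W/m)$ levels. When the players synchronize only every $kq$ levels, the speed-up is $m^{\Theta(1/k)}$, up to the factor $\Lambda^{O(1)}$.

\subsection{Noisy Optimization on Every Profile}

Let $\T$ be $b$-ary, $\sigma=1$ and $\eps_h=\rho^h$, with $b\ge2$ and $\rho\le1/3$ fixed. This corresponds to the setting of \cite{chen}, and $H=\Theta(\log\frac1\eps)$ for a target loss $\eps$. We ask for a speed-up over the serial time of each profile separately.

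\begin{corollary}\label{cor:noisy}
Fix $\kappa\ge15$. There is $c>0$ such that the following hold for large $H$ and $2\le m\le2^{cH}$, with constants depending on $b$, $\rho$ and $\kappa$.
\begin{enumerate}
\item[(a)] If $m\ge H^{4\kappa}$, the least number of rounds that gives a speed-up of at least $m/H^\kappa$ on every profile is
\[\Theta\Big(\log H+\frac{\log m}{\log H}\Big),\]
and the beam rule attains it.
\item[(b)] On some profile, the speed-up with $R$ rounds is at most $H^{14}\,m^{O(R/\log(H/\log m))}$.
\end{enumerate}
\end{corollary}

Take, for example, $m=\lceil2^{\sqrt H}\rceil$. By (b), any fixed number of rounds guarantees only a speed-up of $m^{o(1)}$, so the $\sqrt m$ law of \cite{hillel} does not extend to $\X$-armed bandits. By (a), a near-linear speed-up on every profile takes $\Theta(\sqrt H/\log H)$ rounds. This is far below the $H$ rounds of level-by-level communication. It is also far above the $O(\log H)$ batches that suffice for the minimax rate under a dimension assumption \cite{blin}.

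\section{Conclusion and Future Work}\label{sec:concl}

We have characterized the time that $m$ players need to search a covering tree with $R$ communications, for every tree and every profile. The only obstruction to parallelism is a sequence of nested searches within one round whose combined weight exceeds $m$.

Several questions remain. The factor $\Lambda^{O(1)}$ is polynomial in the depth, so our bounds say little about very deep and thin trees, or about a handful of players. On irregular trees our algorithm uses the profile, and we do not know whether this can be avoided. Finally, the algorithm knows its time budget, and we have not restricted the length of the messages.

\appendix

\section{Upper Bound of the Time}

\subsection{Proof of Lemma~\ref{lem:zones}}
\begin{proof}
Unrolling \eqref{eq:Psi} shows that $\Psi_r(z_t)\max\{1,w_t/\tau\}$ is the largest weight of a chain in $[t_{r-1},t]$ that ends at $t$. If $t_R=H+1$, the nonempty intervals among $[t_{r-1},t_r-1]$ therefore show that $z$ is easy. Conversely, let the consecutive intervals $I_1,I_2,\dots$ show that $z$ is easy. If $t_{r-1}\ge\min I_r$, then $t_r>\max I_r$. Induction gives $t_R=H+1$.

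If $y\in Z_r$ is shallow, all values of $\Psi_r$ entering $\bPsi_r(y)$ are at most $m$. If $y$ is deep, then $s_{|y|}=1$, and $K\ge1$ gives $\bPsi_r(y)=\Psi_r(y)$. In both cases the first inequality follows from the definition of $t_r$.

For the second, write $\bPsi_r(y')=\Psi_r(y'')$, where $y''$ is the root or a node of $Z_r$ on the path to $y'$. Then
\[\bPsi_r(y)\ge\Psi_r(y'')K(y'',y)s_{|y|}\ge\bPsi_r(y')K(y',y)s_{|y|}.\qedhere\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prune}}
\begin{proof}
The estimate of $z_h$ is at least $f^*-6\eps_h/5$, and no estimate exceeds $f^*+\eps_h/5$. So $z_h$ survives. A surviving node $y$ has $f(x_y)\ge f^*-(6+7+1)\eps_h/5>f^*-3\eps_h$. In particular, at most $N_h$ nodes have an entry as large as that of $z_h$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:visit}}
\begin{proof}
Let $P_0=\{o\}$, and let $P_h$ be the set of near-optimal nodes of depth $h$. There is one exception: under the planned rule, at a deep depth $h$, let $P_h$ be the set of nodes of depth $h$ in the table. These sets do not depend on the random choices of the pass, and $|P_h|\le N_h$. Call a node $y$ of the zone \emph{possible} if each non-exempt proper ancestor $y_h$ lies in $P_h$.

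Lemma~\ref{lem:prune} gives the following fact for $t_{r-1}\le v\le t$:
\begin{quote}
$(*)$ If the pass has visited $z_h$ for all $t_{r-1}\le h<v$, then $z_v$ is eligible and all eligible nodes of depth $v$ are possible.
\end{quote}
Indeed, for $1\le h<v$ an estimate of $z_h$ is known unless $h$ is deep and $h\ge t_{r-1}$. At such a depth $z_h$ is exempt. Under the beam rule all nodes of that depth are exempt, and under the planned rule all its survivors are in the table.

\emph{The planned rule.} The node $z_t$ is selected with probability $1/\bPsi_r(z_t)$. Condition on this event. For $v\le t$, let $e_v$ be the expected number of selected possible nodes $y\ne z_v$ of depth $v$. Let $y'$ be the deepest common ancestor of such a node $y$ and $z$. By \eqref{eq:zones}, $y$ is selected with conditional probability
\[
\frac{\bPsi_r(y')}{\bPsi_r(y)}\le\frac1{s_v}\Big(\frac{\mu(y)}{\mu(y')}+\sum_{h<v}\frac{\mu(y)}{N_h\,\mu(y_h)}\Big).
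\]
First sum over the possible nodes whose parent is not exempt. They have no exempt proper ancestor. The first term in the bracket contributes at most $1$ for each of the at most $H$ choices of $y'$. The term with index $h$ contributes at most $|P_h|/N_h\le1$. The total is at most $2H/s_v$.

If the parent of $y$ is exempt, then $v-1$ and $v$ are deep and the parent is possible. By \eqref{eq:K} and \eqref{eq:zones}, the coin of $y$ is heads with probability at most $\mu(y)/\mu(y^-)$. These nodes therefore contribute at most $e_{v-1}+1$, where the $1$ accounts for the children of $z_{v-1}$. Since $s_v=1$ at deep depths, we obtain $e_v\le3H^2/s_v$ for all $v\le t$.

By Markov's inequality, with conditional probability at least $1/2$ the count is below $6H^3/s_v$ at every depth $v\le t$. In that case $(*)$ shows inductively that the pass visits every $z_v$ with $t_{r-1}\le v\le t$.

\emph{The beam rule.} Put $u_0=t_{r-1}$ and $B_v=\lceil H/s_v\rceil$. Let $C_v$ be the number of candidates at depth $v$, and define
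\[W_{u_0-1}=1,\qquad W_v=W_{v-1}\max\{1,C_v/B_v\}.\]
Let $\E^*$ refer to the modified pass in which, at each depth $v\le t$, the random set is conditioned to contain $z_v$. By $(*)$ this is well defined, and all its candidates are possible. A trajectory that follows $z$ to depth $t$ has original probability equal to its modified probability divided by $W_t$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Pr(z_t\text{ is visited})=\E^*[1/W_t]\ge1/\E^*W_t .
\end{equation}

In the modified pass, a candidate other than $z_h$ is visited with conditional probability at most $\min\{1,B_h/C_h\}=W_{h-1}/W_h$. Let $y$ have depth $v$, and let $u(y)$ be the depth of the deepest common ancestor of $y^-$ and $z$. Applying this bound successively to the ancestors of $y$ gives
\[
\E^*\big[W_{v-1}\mathbf 1\{y\text{ is a candidate}\}\big]\le\E^*W_{\max\{u(y),u_0-1\}}=1+\sum_{u=u_0}^{u(y)}\Delta_u,
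\]
where $\Delta_u=\E^*[W_u-W_{u-1}]\ge0$. Let $c(u,v)$ be the number of possible nodes of depth $v$ in $z_u$. Since $W_v-W_{v-1}\le W_{v-1}C_v/B_v$, summing over $y$ yields
\[
\Delta_v\le\frac{s_v}{H}\Big(c(0,v)+\sum_{u=u_0}^{v-1}\Delta_u\,c(u,v)\Big).
\]
Unrolling this recursion, with $v_0=0$,
\begin{equation}\label{eq:chains}
\E^*W_t\le1+\sum_{k\ge1}H^{-k}\sum_{u_0\le v_1<\dots<v_k\le t}\ \prod_{i=1}^kc(v_{i-1},v_i)\,s_{v_i}.
\end{equation}

Let $d$ be the first deep depth that is at least $u_0$, or $\infty$ if there is none. For $v\le d$ we have $c(u,v)\le K(u,v)$. For $u<d<v$ we have $c(u,v)\le K(u,d)b(d,v)$, and always $c(u,v)\le b(u,v)$. If $v_k>d$, insert all depths of $[d,v_k]$ into the chain. Since $K(h-1,h)=b_h$ and $s_h=1$ at these depths, each product in \eqref{eq:chains} is at most $\Psi_r(z_{v_k})\le\bPsi_r(z_t)$. There are at most $\binom Hk$ chains of length $k$, so
\[\E^*W_t\le(1+1/H)^H\,\bPsi_r(z_t)\le3\bPsi_r(z_t).\]
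Now apply \eqref{eq:jensen}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:beam}}
\begin{proof}
Every estimate at depth $h$ averages at least $Lw_h$ rewards. The choice of the visits pooled at a deep node does not depend on their rewards, because no pass uses them during the round. So each estimate is inaccurate with probability at most $2e^{-L/50}$. Counting all possible visits, there are at most $2RmL\Lambda|\T|$ estimates. If the constant in $L$ is large, all are accurate with probability at least $0.95$.

Suppose that the hypotheses of Lemma~\ref{lem:visit} hold in round $r$, and let $t_{r-1}\le t<t_r$. The $mL$ relevant passes are conditionally independent. By Lemmas~\ref{lem:zones} and~\ref{lem:visit}, the expected number that visit $z_t$ is at least
\[\frac L3\max\{1,w_t/\tau\}\ge\frac L6\lceil w_t/\tau\rceil .\]
By the Chernoff bound, fewer than $\lceil w_t/\tau\rceil$ do so with probability at most $e^{-L/48}$. Otherwise $z_t$ enters the table, and by Lemma~\ref{lem:prune} it stays there.

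Since $z$ is easy, $t_R=H+1$. By induction on $r$ and a union bound, with probability at least $0.95-He^{-L/48}\ge0.9$ the final table is accurate and contains $z$. The output leaf then survives, so its loss is below $3\eps_H$.

As $\tau s_v\ge1$, a visit costs at most $2L\tau s_v$. Under the planned rule a pass costs at most $14H^4L\tau$, and a player makes at most $RL\log_2|\T|$ passes. Under the beam rule a pass costs at most $4H^2L\tau$, and a player makes $RLH$ passes. This gives the two time bounds. The last claim of Theorem~\ref{thm:beam} follows because $\treg$ is nondecreasing in the profile.
\end{proof}

\section{Lower Bound of the Time}

\subsection{Proof of Lemma~\ref{lem:valid}}
\begin{proof}
(i) Let $r\ge1$ be the least index with $t_r\ge v$. The node $z_v$ determines $r$ and all stages of earlier rounds, and these have depth below $v$. Stages of later rounds have depth at least $t_r\ge v$. If one of them has depth $v$, then $v=t_r$. So in every case $z_v$ is an $r$-stage of $z$, and the preceding $r$-stages are obtained by iterating $\pi_r$ from $z_v$. This determines $V(z)\cap[1,v]$. Finally, $\theta_{v-1}(z)$ is a function of $\lambda(z_v)$.

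(ii) By (i), the second entry of a label at $y$ is either empty or determined by its largest element. So it has at most $H+1$ values. Since $1/|A|\le\lambda\le1$, the third entry has at most $\log_2|\T|+3$ values.

(iii) Labels of depth $H$ have $\theta=0$ and are not small. So $z$ is the only alive leaf, $f^*=0$, and $f\le-3\eps_H$ outside $z$. For $1\le h<H$ we have $f\ge-3\eps_{h+1}\ge-\eps_h$ on $z_h$. This gives Assumption~\ref{as:smooth}.

Every near-optimal node is alive. Call an alive label a \emph{decoy} if it is not on the planted path. Labels of depth zero are opened only by planting, so a decoy $a$ has a deepest planted ancestor $a'$. All labels after $a'$ on the path to $a$ are small and were opened at random. For given $a$ and $a'$, this event has probability at most $\nu(a')\theta(a)/\zeta(a')\le\theta(a)$. Hence $a$ is a decoy with probability at most $H\theta(a)$.

At a node $y$ of depth $h$, the nonzero values of $D\theta$ are powers of two not exceeding $N_h\mu(y)$. So the sum of $\theta(a)$ over the labels at $y$ is at most $2(H+1)N_h\mu(y)/D$. The expected number of decoys of depth $h$ is thus at most $4H^2N_h/D$. By Markov's inequality, with probability at least $1-4H^3/D=0.99$ there are at most $N_h-1$ decoys at every depth $h$. This gives Assumption~\ref{as:profile}.
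\end{proof}

\subsection{Proof of Lemma~\ref{lem:change}}
\begin{proof}
If $g_v=1$, no reward from the cell is observed and the expectations are equal. Otherwise $w_v=\sigma^2/\eps_v^2$. Let $d_i$ be the value of $(f'-f)/\sigma$ at the $i$-th evaluation. Then $\sum_id_i^2\le18(g_v-1)/w_v\le1/\beta$.

Under $f'$, the log-likelihood ratio is $\ell=\sum_i(d_i\xi_i+d_i^2/2)$, where the $\xi_i$ are standard Gaussian and the $d_i$ are predictable. For $x>0$, the exponential martingale gives $\E_{f'}e^{x\ell}\le e^{(x+x^2)/(2\beta)}$. Put $\eta=\ln1.1$ and $x=\beta\eta$. If the constant in $\beta$ is large, then
\[{\Pr}_{f'}(\ell>\eta)\le e^{\eta/2-\beta\eta^2/2}\le\delta.\]
Finally, $\E_{f'}[Y\mathbf 1\{\ell\le\eta\}]\le e^\eta\,\E_fY$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage}}
\begin{proof}
Let $u=|y'|$, and let $y$ be an $r$-stage of depth $v$ with $\pi_r(y)=y'$. Consider the labels of depths $u,\dots,v-1$ on the path to $a(y)$. All are beyond $y'$. Let $\alpha(y)$ be the deepest of them that is not small, or the one of depth $u$ if all are small. Write $\alpha=\alpha(y)$.

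Planting $a(y)$ has the same law as planting $\alpha$ and conditioning on the event that the subsequent labels down to $a(y)$ are open. These labels are small, so the event has probability $\zeta(a(y))/\zeta(\alpha)$. Therefore
\[
\mu(y)K(y',y)\,p(y)\le\frac{\min\{\lambda(y),\mu(y')\}\,\zeta(\alpha)}{\theta(a(y))}\ \E_\alpha M(y).
\]
We bound the coefficient using $\theta(a(y))\ge\lambda(y)/(2D)$.
\begin{itemize}
\item If $\alpha$ is not small, then $\zeta(\alpha)=\nu(\alpha)$, and the coefficient is at most $2D\nu(\alpha)$.
\item If $\alpha$ is small and $y'\ne o$, then $\alpha$ has depth $u$. No stage lies strictly between $y'$ and $y$, so $\zeta(\alpha)=\theta(\alpha)=\theta(a(y))$. The coefficient is at most $\mu(y')$.
\item If $\alpha$ is small and $y'=o$, then $\alpha$ has depth $0$ and $\zeta(\alpha)\le1/D$. The coefficient is at most $2=2\mu(y')$.
\end{itemize}
In all cases it is at most $2D\nu(\alpha)+2\mu(y')\mathbf 1\{\alpha\text{ sits at }y'\}$.

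Now group the nodes $y$ by $v$ and $\alpha(y)$. Within a group they are disjoint subsets of $y'$, so $\sum_yM(y)\le M(y')$. Here, if $y'\ne o$, we use that $M(y)$ and $M(y')$ are reset on the same event.

There are at most $H$ values of $v$. The labels $\alpha$ have at most $H$ different depths, and their $\nu$-values at each depth sum to at most $\mu(y')$. Lemma~\ref{lem:valid}(ii) bounds the number of them that sit at $y'$. Summing gives the factor $D'\mu(y')$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Fix a round $r$ and a player. For an $r$-stage $y$ put $Y(y)=\min\{1,M(y)/g_{|y|}\}$, and call $y$ \emph{cheap} if $g_{|y|}\le n$.

\emph{Step 1: change of measure.} Let $y$ be an $r$-stage. Let $\bar y$ be either $y$, or a preceding $r$-stage of the same leaf that is not cheap. We claim that, for every label $a$ beyond $\bar y$,
\begin{equation}\label{eq:transfer}
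\E_aY(y)\le\frac{1.1}{g_{|y|}}\,\E_{a(\bar y)}M(y)+\delta .
\end{equation}
Use the same random openings for both plantings. The parent of $\bar y$ is alive in both, so the two functions agree outside $\bar y$ and differ by at most $3\eps_{|\bar y|}$ inside it.

The value $Y(y)$ is the output of the following experiment. Run the first $r-1$ rounds, one player after another, and halt with output $0$ if $y_{t_{r-1}}$ is about to receive its $g_{t_{r-1}}$-th evaluation. Then run only our player in round $r$, and halt with output $1$ if it is about to make its $g_{|y|}$-th evaluation in $y$. If the experiment has not halted, output $M(y)/g_{|y|}$.

The first part observes at most $g_{t_{r-1}}-1\le g_{|\bar y|}-1$ rewards from $\bar y$. The second part also observes at most $g_{|\bar y|}-1$, either because $\bar y=y$ or because $n<g_{|\bar y|}$. Apply Lemma~\ref{lem:change} and average over the openings to obtain \eqref{eq:transfer}.

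\emph{Step 2: summing over stages.} Let $\mathcal G$ be the set of $r$-stages all of whose preceding $r$-stages are cheap, and put
\[
S=\sum_{y\in\mathcal G}\mu(y)\frac{\Psi_r(y)}{s_{|y|}}\,p(y).
\]
For $y\in\mathcal G$ and $y'=\pi_r(y)$, we have $\Psi_r(y)/s_{|y|}=\Psi_r(y')K(y',y)$. The node $y'$ is either the root or a cheap member of $\mathcal G$. In the second case $\Psi_r(y')\le m$, because $|y'|<t_r$, and also $M(y')\le nY(y')$. Lemma~\ref{lem:stage} and \eqref{eq:transfer} give
\[
S\le D'n+D'n\sum_{y'}\mu(y')\Psi_r(y')\Big(\frac{1.1\,p(y')}{g_{|y'|}}+\delta\Big),
\]
where $y'$ ranges over these cheap predecessors. For every depth $h$, $ns_h/g_h\le18\beta/\Gamma$. Also $\sum_{y'}\mu(y')\le H$. Hence
\[S\le D'n+\frac{20\beta D'}{\Gamma}S+D'nHm\delta\le2D'n+\frac S2,\]
and so $S\le4D'n$.

\emph{Step 3: the last stage.} Let $y=z_{t_r}$ for a hard leaf $z$. Let $\bar y$ be the first $r$-stage of $z$ that is not cheap, or $y$ if all are cheap. Then $\bar y$ is determined by $y$ and lies in $\mathcal G$. The chain of $r$-stages has weight above $m$. Applying \eqref{eq:K} and $s_h\le1$ to its part from $\bar y$ onwards gives
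\[
m<\frac{\Psi_r(\bar y)}{s_{|\bar y|}}\cdot\frac{\mu(\bar y)}{\mu(y)}\cdot\frac{w_{|y|}}{\tau},
\qquad\text{so}\qquad
\frac{\mu(y)}{g_{|y|}}\le\frac{18\beta}{m\tau}\,\mu(\bar y)\frac{\Psi_r(\bar y)}{s_{|\bar y|}} .
\]
The nodes $y$ of this form are pairwise disjoint. Those with a given $\bar y$ therefore satisfy $\sum_yM(y)\le M(\bar y)$. The label $a_H(z)$ is beyond $\bar y$, and $\Pr(z\text{ is hard},\,z_{t_r}=y)\le\mu(y)$. By \eqref{eq:transfer}, in the true instance,
\begin{equation}\label{eq:oneplayer}
\E\big[Y(z_{t_r})\mathbf 1\{z\text{ is hard}\}\big]\le\delta+\frac{20\beta S}{m\tau}\le\delta+\frac{80\beta D'}{m\Gamma}=2\delta .
\end{equation}

\emph{Step 4: all players and rounds.} For a hard $z$, divide the number of evaluations in $z_{t_r}$ during the first $r$ rounds by $g_{t_r}$, and let $U_r$ be the minimum of this ratio and $1$. Then $U_0=0$, and
\[U_r\le U_{r-1}+\sum_{\text{players}}Y(z_{t_r}),\]
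with the variables $Y$ of round $r$. This is trivial if $U_{r-1}=1$. Otherwise no reset occurs, and it follows from $z_{t_r}\subseteq z_{t_{r-1}}$ and $g_{t_r}\ge g_{t_{r-1}}$. By \eqref{eq:oneplayer},
\[\Pr(z\text{ is hard},\,U_R=1)\le2\delta mR\le0.01.\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Suppose that an algorithm with time $n$ meets the requirement in the definition of $n^*$, and that $\Gamma n<\tau^*(m,R)$. By Lemma~\ref{lem:valid}(iii), in the true instance $\Pr(\hat x\notin z)\le0.11$.

Let $Y$ indicate that $\hat x\in z$ and that $z$ receives fewer than $g_H$ evaluations. It can be computed after observing at most $g_H-1$ rewards from $z$. Lemma~\ref{lem:change} gives
\[\E_{a_H(z)}Y\le1.1\,\E_{a_{H-1}(z)}\mathbf 1\{\hat x\in z\}+\delta .\]
Sibling leaves have the same values of $\mu$ and $\lambda$. So they are hard together, and they share $V(z)$ and $a_{H-1}(z)$. Each leaf has a sibling, and $\hat x$ lies in only one leaf. With $\phi=\Pr(z\text{ is hard})>1/2$, averaging over $z$ yields
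\[\Pr(z\text{ is hard},\,Y=1)\le0.55\phi+\delta .\]
If a hard leaf $z$ receives at least $g_H$ evaluations, then $z_{t_R}$ receives at least $g_{t_R}$. Lemma~\ref{lem:round} now gives
\[\Pr(\hat x\notin z)\ge0.45\phi-\delta-0.01\ge0.21,\]
a contradiction. Hence $n^*(m,R)\ge\tau^*(m,R)/\Gamma$.
\end{proof}

\section{Examples}

\subsection{Proof of Corollary~\ref{cor:bt}}
\begin{proof}
Here $K(u,v)=2^{\min\{v-u,q\}}$. A chain has weight $\prod_i(2^{x_i}/\tau)$, where $x_i=\min\{v_i-v_{i-1},q\}$. Put $l=(k-1)q+j$.

In any partition into at most $R$ intervals, some interval contains $\lceil(H-q+1)/R\rceil=l+1$ consecutive depths of $[q,H]$. It contains $k$ depths spaced $q$ apart, which form a chain of weight $(W/\tau)^k$. If $j\ge1$, one more depth gives the weight $(W/\tau)^k2^j/\tau$. If $j=0$, the third term of the formula is at most the maximum of the first two. This proves the lower bound.

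For the upper bound, let the first interval be $[1,q+l]$, and let each further interval have at most $l+1$ depths. Then $R$ intervals suffice, and every chain inside one of them has $\sum_ix_i\le kq+j$. The function $\psi(x)=\max\{0,x-\log_2\tau\}$ is convex and nondecreasing on $[0,q]$, and $\psi(0)=0$. Hence $\sum_i\psi(x_i)\le k\psi(q)+\psi(j)$. So every weight is at most $\max\{1,W/\tau\}^k\max\{1,2^j/\tau\}$, which is at most $m$ for the stated value of $\tau$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:noisy}}
\begin{proof}
Write $w_h=b^{\gamma h}$ with $\gamma>0$, and put $T=\treg(1,1)=\max_vK(0,v)w_v\ge w_H$. We take $c$ so small that $\log_bm\le\gamma H/(1+\gamma)$; in particular $m\le T$. Since $\Lambda=O(H)$, Theorems~\ref{thm:beam} and~\ref{thm:lower} show that the speed-up is within a factor $O(H^{13})$ of $T/\treg(m,R)$.

\emph{Upper bound in (a).} Let $\tau=HT/m$. A chain of length one has weight at most $m/H$. A longer chain from $u$ to $v$ has weight at most
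\[\frac mH\cdot\frac{b^{v-u}\,w_v}{\max\{\tau,w_u\}} .\]
Let $h^*$ be the last shallow depth, or $0$ if there is none. An interval $[u,v]\subseteq[1,h^*]$ contains no chain of weight above $m$ if $v-u\le\gamma(h^*-v)$. Such intervals grow geometrically with their distance from $h^*$, so $O(\log H)$ of them cover $[1,h^*]$.

An interval $[u,v]$ of deep depths contains no chain of weight above $m$ if $(1+\gamma)(v-u)\le\log_bH$. Since $w_H/\tau\le m$, there are $O(\log m)$ deep depths. So $R=O(\log H+\log m/\log H)$ rounds give $\treg(m,R)\le HT/m$. The beam rule then has speed-up $\Omega(m/H^{14})$, which exceeds $m/H^\kappa$ for large $H$.

\emph{A hard profile.} Let $N_h=\lceil b^{\gamma(H-h)}\rceil$ for $h\ge1$. Then $T=O(w_H)$, and
\begin{equation}\label{eq:pyramid}
K(0,v)\ge b^{\gamma(H-v)}=w_H/w_v\qquad\text{whenever } H-v\le H/(1+\gamma).
\end{equation}
Put $\tau=\treg(m,R)$ and $G=w_H/\tau$. The speed-up is $O(H^{13}G)$, and the chain consisting of $H$ alone shows that $G\le m$.

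\emph{Proof of (b).} Let $e_1=\lceil\gamma^{-1}\log_bm\rceil$ and $e_{i+1}=\lceil(1+\gamma)e_i\rceil$. Let $J$ be the number of terms not exceeding $H/(1+\gamma)$. For small $c$, $J=\Omega(\log(H/\log m))$. The corresponding $J$ depths $H-e_i$ are shallow, and any two of them $u<v$ satisfy $v-u\ge\gamma(H-v)$. By \eqref{eq:pyramid}, any $k$ of them form a chain of weight at least $G^k$. Some interval contains at least $J/R$ of them. Hence $G\le m^{R/J}$, which proves (b).

\emph{Lower bound in (a).} A speed-up of $m/H^\kappa$ on the hard profile forces $G\ge m/H^{\kappa+14}\ge\sqrt m$. The preceding paragraph then gives $R\ge J/2$.

Next, more than $\gamma^{-1}\log_bG$ depths satisfy $w_v\ge\tau$, and \eqref{eq:pyramid} applies to all of them. Any $i+1$ consecutive ones form a chain of weight at least $Gb^i$. So one interval contains at most $1+\log_b(m/G)=O(\log H)$ of them, and $R=\Omega(\log m/\log H)$.

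If $\log m\le\sqrt H$, the first of these two bounds is $\Omega(\log H)$. Otherwise the second is. Together they give $R=\Omega(\log H+\log m/\log H)$.
\end{proof}

\end{document}
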